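# Follow the Least Lag: The Exact Worst-case Persistent Error of Trace-driven Gossip under Client Outages

Claude

*Autonomous unpublished manuscript*

## Abstract

A client that goes offline during decentralised learning misses progress, and averaging passes its deficit to others. Wang, Xiao and Anagnostopoulos (2026a) model this deficit as *persistent error* and summarise it by one scalar, the effective lag. We determine how much a better choice of weights can gain in their model, in the worst case over graphs and outage traces. We consider trace-driven rules, whose weights may depend on availability but not on model parameters.

Suppose that non-negative weights chosen in hindsight achieve error at most $xT$ after $T$ rounds. Keeping only the least-lagged candidates then guarantees error at most $\sqrt{x}\,T$. We prove that, as $T\to\infty$, no online rule has a better guarantee, even by a constant factor, for any $x\in(0,1)$. The lower bound uses very large graphs of maximum degree three. It covers rules that observe the whole network, randomise, use unbounded signed weights, exchange any fixed number of models and foresee $o(T)$ rounds. For deterministic rules with one model and non-negative weights, small networks nearly suffice. A star with $(h+1)(h+2)$ leaves forces error $\Omega_h(x^{1/2+1/(2h+2)}T)$.

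## 1 Introduction

In decentralised federated learning, each client alternates local training with averaging over its available neighbours. After an outage, the models being averaged have missed different parts of training. The aggregation rule must decide how to combine them.

Wang et al. (2026a) give this problem a precise form. Each model has a vector $A$ that records what fraction of every round's progress it has missed. Its persistent error is proportional to $\sum_rA_r^2$. Its *effective lag* is $\sum_rA_r$, which can be maintained with one scalar per message. Their rules SFG-L and SFG-Cut discount candidates steeply by lag. In their experiments, SFG-Cut is within 0.1 percentage points of an oracle that knows all inner products between the candidates' vectors.

**What the lag forgets.** The lag counts missed rounds without recording which ones they were. If $n$ models have equal lag but missed disjoint rounds, their average has $1/n$ of the error. A rule that preserved such diversity might do far better than one that follows the lag. The oracle experiment does not exclude this, because the oracle optimises one aggregation at a time. The authors' lower bounds do not exclude it either, because they concern rules that favour the receiver or see only restricted statistics.

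**This paper.** We compare online rules with the best weights in hindsight, and ask three questions.

1. *What does the lag guarantee?* An error per round of at most the square root of the hindsight error per round.
2. *Can more information or more general weights guarantee less error?* Over all graphs, no trace-driven online rule can, asymptotically in $T$.
3. *Does the obstacle need a large network?* For deterministic non-negative rules, a star of fixed size comes arbitrarily close to the same exponent.

**Contributions and evidence.** All results are in the persistent-error model of Section 3.

- **A guarantee for the whole run** (Proposition 1). SFG-Cut with margin zero has error at most $\sqrt{T\cdot\mathrm{Opt}}$, where $\mathrm{Opt}$ is the hindsight optimum. This step is elementary.
- **An exactly matching lower bound** (Theorem 2). This is our main result. On a suitable graph of maximum degree three, one distribution of traces defeats every trace-driven online rule with a given number of models per client. Signed weights and a limited forecast are allowed.
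- **A lower bound on stars** (Theorem 4). For deterministic rules with one model and non-negative weights, $O(\varepsilon^{-2})$ clients force the exponent $1/2+\varepsilon$. On seven clients, no such rule stays within a constant factor of hindsight. This includes the oracle.

All proofs are in Appendix A.

## 2 Related work

**Staleness-aware aggregation.** Gossip learning weights models by update counts (Hegedűs et al., 2019), and limited merging drops a model whose count is too far behind (Danner et al., 2023). Wang et al. (2026a) introduce the model we use and bound the error of one aggregation in terms of the smallest candidate lag. Their follow-up is an empirical study of language models (Wang et al., 2026b). Neither compares a rule with the best weights for an entire trace.

**Paths and overlap.** The least attainable lag is a shortest-path length in space-time. Maranzatto and Michelen (2024) use a related connection between the age of gossip and first-passage percolation. Our hindsight optimum is the least expected overlap of two independent random paths, a quantity familiar from the modulus of path families (Albin and Poggi-Corradini, 2016).

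**Aggregation through bottlenecks.** Kearns et al. (2025) study agents on a directed acyclic graph who each pass on one linear predictor. Pal (2026) determines the optimal dependence of their error on depth. Those lower bounds concern agents that minimise their own loss. We allow all clients to coordinate for the benefit of one receiver, and the obstacle is their ignorance of future availability.

**Techniques.** We fix a random input in the manner of Yao (1977). Hiding the useful choices in a random nested chain of sets is an idea from online matching (Karp et al., 1990). The contrast between diffusive and straight-line motion also underlies lifted Markov chains (Diaconis et al., 2000). To our knowledge, the constructions and lower bounds below are new.

**Positioning.** Table 1 lists the rules that each lower bound covers.

*Table 1: Lower bounds for aggregation under outages.*

| Result | Rules covered | Covers lag-based rules and the oracle |
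|---|---|---|
| Wang et al. (2026a), Theorem 2 | non-negative, largest weight on the receiver | no |
| Wang et al. (2026a), Propositions 5(ii) and 6 | based on ages, availability histories or max-inherited counts | no |
| Theorem 2 (large graphs) | trace-driven, randomised, signed, several models | yes |
| Theorem 4 (stars) | trace-driven, deterministic, non-negative, one model | yes |

## 3 Problem setting

**Clients and outages.** Clients are the vertices of an undirected graph $G$, and rounds are $t=0,\dots,T-1$. A *trace* specifies whether client $i$ is available in round $t$ ($a_i^t=1$) or offline ($a_i^t=0$). The candidate set $S_i^t$ of an available client consists of that client and its available neighbours.

**Persistent error.** Each model has a *row* $A_i^t\in\mathbb R^T$, initially zero. With $\mathbf 1_t$ the indicator vector of round $t$,

$$
A_i^{t+1}=\begin{cases}\sum_{j\in S_i^t}w_{ij}^tA_j^t&\text{if }a_i^t=1,\\ A_i^t+\mathbf 1_t&\text{if }a_i^t=0,\end{cases}
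\qquad \sum_{j\in S_i^t}w_{ij}^t=1. \tag{1}
$$

Under Assumption 2 of Wang et al. (2026a), the mean squared persistent error is $\delta^2\|A_i^t\|_2^2$, where $\delta^2$ is the drift per round. The remaining error of a trained model does not depend on the weights. We set $\delta=1$ and use only (1). The effective lag $\ell_i^t$ is the sum of the entries of $A_i^t$.

**Metrics.** We fix a client $o$ and write $\mathrm{Err}=\|A_o^T\|_2^2$. The *hindsight optimum* $\mathrm{Opt}$ is the minimum of $\mathrm{Err}$ over all non-negative weights, chosen with the entire trace known.

**Definition 1 (Trace-driven online rules).** A *standard rule* chooses non-negative weights in round $t$ as a deterministic function of $G$, $o$, $T$ and the availability of all clients up to round $t$.

An *extended rule with $b$ models and forecast $F$* lets each client hold, send and train $b$ models. Each new row is an affine combination, with arbitrary real weights, of all rows held by the candidates. An offline round adds $\mathbf 1_t$ to all of a client's rows. The weights may depend on availability up to round $t+F$ and on a shared random seed independent of the trace. The error is that of the best model at $o$.

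Standard rules include uniform averaging, limited merging and the SFG family. They also include the oracles of Wang et al. (2026a), because the rows can be computed from past availability.

**Lineages.** A *lineage* ending at client $i$ at time $t$ is a sequence $i_0,\dots,i_t=i$ along which a model could have been copied. If $i_{r+1}$ is available in round $r$, then $i_r\in S^r_{i_{r+1}}$. Otherwise $i_r=i_{r+1}$, and the lineage *misses* round $r$.

## 4 What online aggregation can guarantee

### 4.1 The least lag gives a square root

The *least-lag rule* averages the candidates of minimum lag. It is SFG-Cut with margin $L=0$, and also SFG-L with discount $\gamma=0$. In general, SFG-L uses weights proportional to $\gamma^{\ell_j-\ell_{\min}}$, and SFG-Cut uses weights proportional to $(1+t-\ell_j)\mathbf 1[\ell_j-\ell_{\min}\le L]$.

**Proposition 1 (Guarantee for the whole run).**

(i) On every graph and trace, the least-lag rule satisfies

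$$
(\ell_o^T)^2/T\le\mathrm{Opt}\le\mathrm{Err}\le\ell_o^T .
$$

In particular, $\mathrm{Err}\le\sqrt{T\cdot\mathrm{Opt}}$.

(ii) For SFG-L with fixed $\gamma\in(0,1)$, and for SFG-Cut with $L\ge1$, there is a two-client trace with $\mathrm{Opt}=0$ and $\mathrm{Err}=\Omega(T)$.

Part (i) takes no credit for averaging, since copying one least-lagged candidate gives the same bound. Part (ii) shows that a bounded loss per aggregation can accumulate over a run.

### 4.2 The square root is exactly optimal

**Theorem 2 (Lower bound for all trace-driven rules).** Let $x\in(0,1)$, $\varepsilon>0$ and $b\ge1$. There are a graph of maximum degree three, a client $o$ and a constant $\beta>0$ such that, for every sufficiently large $T$, some distribution of traces has both of the following properties.

(i) Every trace in its support has $\mathrm{Opt}\le xT$.

(ii) Every extended rule with $b$ models and forecast at most $\beta T$ has $\mathbb E\,\mathrm{Err}\ge(\sqrt x-\varepsilon)T$.

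The comparison favours the online rule in every respect except knowledge of the future. Hindsight still uses one model per client and non-negative weights.

**Corollary 3 (Exact minimax error).** For every $x\in(0,1)$,

$$
\lim_{T\to\infty}\ \inf_{\text{rule}}\ \sup_{(G,o,a):\ \mathrm{Opt}\le xT}\ \frac{\mathbb E\,\mathrm{Err}}{T}=\sqrt x .
$$

The infimum may range over standard rules, or over extended rules with a fixed number of models and a given forecast $F(T)=o(T)$. The least-lag rule attains the limit.

For example, hindsight may achieve error $0.01T$ while every such rule incurs almost $0.1T$.

**Idea of the construction.** Each round is assigned a point on a circle. A client is offline if that point, shifted by an amount that depends on the client and the round, lies in an arc covering a fraction $q\approx\sqrt x$ of the circle. Models then pass through $h$ levels. Each level adds a small shift in one of many directions.

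A lineage that uses the same direction at every level accumulates a shift comparable to the whole circle. Such lineages miss independent sets of rounds, and their average has error about $q^2T$. A lineage that keeps changing direction moves only about a fraction $h^{-1/2}$ of the circle. Such lineages all miss nearly the same rounds, and their average has error about $qT$.

Outages close most of the remaining directions at each level. Hindsight knows which directions stay open, whereas an online rule must commit too early. Signed weights could amplify a tiny component along a surviving direction. We show that doing so creates a larger, orthogonal error along the others.

### 4.3 A star almost attains the exponent

**Theorem 4 (Small networks).** For every integer $h\ge1$ there is $c_h\ge\exp(-O(h\log(h+1)))$ with the following property. Let $G$ be the star with $(h+1)(h+2)$ leaves, and let $o$ be a leaf. For every $x\in(0,1)$, every sufficiently large $T$ and every standard rule, some trace satisfies

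$$
\mathrm{Opt}\le xT\qquad\text{and}\qquad \mathrm{Err}\ge c_h\,x^{\frac12+\frac1{2h+2}}\,T .
$$

For $h=1$ there are seven clients, and $\mathrm{Err}\ge c_1x^{-1/4}\,\mathrm{Opt}$. The factor is unbounded as $x\to0$. For $h=\lceil\sqrt{\ln(1/x)}\rceil$, a star with $O(\log(1/x))$ clients forces error $x^{1/2+o(1)}T$.

The proof repeatedly makes a client merge a new model with a reference model. If it favours the new model, the result becomes the reference, and the diversity collected so far is diluted. If it favours the reference many times, the results are strongly correlated, and averaging them helps little. Hindsight gains diversity in both cases.

## 5 Discussion and limitations

**What the results settle.** Measured against hindsight over all graphs and traces, the effective lag is all that a trace-driven rule needs. Sketches of the rows, full Gram matrices and a bounded number of extra models cannot improve the asymptotic guarantee. A better guarantee must restrict the graph or the outages, or go beyond Definition 1.

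**Limitations of the model.** We do not cover weights computed from model parameters, or changes to local work such as catch-up training. Persistent error is also not test accuracy. Wang et al. (2026a) find the least-lag rule fragile under heterogeneous availability, so Proposition 1 is not advice to deploy margin zero.

**Limitations of the constructions.** The outages are deliberately correlated, and the graph in Theorem 2 is enormous. Theorem 4 uses small graphs, but its constants are small and it does not cover randomised or signed rules. We do not determine the optimal exponent for a fixed number of clients.

## 6 Conclusion

Weights chosen in hindsight can square the error per round of the least-lag rule. In the worst case, a trace-driven online rule recovers asymptotically none of this gain. For deterministic non-negative rules, nearly the same gap already appears on stars.

## Appendix A: Proofs

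### A.1 Lineages and the upper bound

**Lemma 5.** The rows $A_o^T$ attainable with non-negative weights are exactly the vectors $(\Pr[\text{round }r\text{ is missed}])_{r<T}$ given by distributions on lineages ending at $o$ at time $T$.

*Proof.* Non-negative weights define a Markov chain running backwards from $i_T=o$. Unrolling (1) gives $A^T_{or}=\Pr[a^r_{i_{r+1}}=0]$. Conversely, given a distribution on lineages, set $w_{ij}^r=\Pr[i_r=j\mid i_{r+1}=i]$, with arbitrary weights where the condition has probability zero. The resulting chain has the same one-time marginals, and hence the same row. ∎

**Proof of Proposition 1.** (i) Under the least-lag rule, $\ell_i^{t+1}$ equals $\min_{j\in S_i^t}\ell_j^t$ if $i$ is available, and $\ell_i^t+1$ otherwise. By induction, $\ell_o^T$ is the fewest rounds that a lineage ending at $o$ can miss. By Lemma 5, every row attainable in hindsight has sum at least $\ell_o^T$. Cauchy–Schwarz gives $\mathrm{Opt}\ge(\ell_o^T)^2/T$. The rule's entries lie in $[0,1]$, so $\mathrm{Err}\le\ell_o^T$, as in Proposition 5(i) of Wang et al. (2026a).

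(ii) Let $o$ be always available, and let its neighbour be available only in odd rounds. Both compute the same weights when they meet, so their rows agree afterwards. At each meeting, their lags therefore differ by one. The staler model receives weight $\gamma/(1+\gamma)$ under SFG-L and at least $1/3$ under SFG-Cut. This weight becomes the entry for the preceding round in both rows and never changes. There are $\lfloor T/2\rfloor$ such entries. ∎

### A.2 Proof of Theorem 2

Fix a rational $q>0$ with $\sqrt x-\varepsilon<q<\sqrt x$. Choose $h\ge2$ such that $qh$ is an integer and

$$
h^{-1/2}\le\min(q,1-q),\qquad q^2+2/h<x,\qquad q-h^{-1/2}-3/h>\sqrt x-\varepsilon. \tag{2}
$$

Let $M=h^2$, $H=\{0,\dots,h-1\}$ and $I=\{0,\dots,qM-1\}\subset\mathbb Z_M$. Define functions from $\mathbb Z_M$ to $[0,1]$ by

$$
g_0=1-\mathbf 1_I,\qquad g_k(\theta)=\frac1h\sum_{s\in H}g_{k-1}(\theta+s).
$$

Each has mean $1-q$. In this subsection, $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure.

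**Lemma 6 (Diffusion gains little).** For every real $c$, $\|1-cg_h\|^2\ge q-h^{-1/2}$.

*Proof.* Let $X$ and $X'$ be independent sums of $h$ independent uniform elements of $H$. Then $\mathbb E(X-X')^2\le h^3/6$. Shifting an arc by $d$ brings at most $|d|$ new points into it. With $\kappa=(6h)^{-1/2}$, this gives

$$
\|g_h\|^2=\Pr[\theta+X\notin I,\ \theta+X'\notin I]\ge1-q-\frac{\mathbb E|X-X'|}{M}\ge1-q-\kappa .
$$

Since $2\kappa\le h^{-1/2}\le1-q$,

$$
\min_c\|1-cg_h\|^2=1-\frac{(1-q)^2}{\|g_h\|^2}\ge q-\frac{\kappa(1-q)}{1-q-\kappa}\ge q-2\kappa\ge q-h^{-1/2}. \qquad∎
$$

**Lemma 7 (Signed weights cannot cancel a new direction).** For $1\le k\le h$ and $n\ge0$, define functions on $\mathbb Z_M\times H^n\times H$ by

$$
d_u(\theta,\omega,s)=g_{k-1}(\theta+\langle u,\omega\rangle+s)-g_k(\theta+\langle u,\omega\rangle),\qquad u\in H^n .
$$

There is $\lambda(k,n)>0$, depending only on $q,h,k,n$, such that $\|\sum_uc_ud_u\|^2\ge\lambda(k,n)\sum_uc_u^2$ for all real $(c_u)$.

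*Proof.* It suffices to prove linear independence. Suppose $\sum_uc_ud_u=0$, and let $\zeta=e^{2\pi\mathrm i/M}$. Subtract the identity at $s=0$ from that at $s=1$, multiply by $\zeta^{-\theta}$ and sum over $\theta$. We obtain

$$
(\zeta-1)\Big(\sum_{\theta\in I}\zeta^{-\theta}\Big)\Big(\frac1h\sum_{s\in H}\zeta^s\Big)^{k-1}\sum_uc_u\zeta^{\langle u,\omega\rangle}=0
\qquad\text{for all }\omega\in H^n .
$$

The two geometric sums are non-zero, because their lengths lie strictly between $0$ and $M$. Hence the polynomial $\sum_uc_u\prod_lX_l^{u_l}$ vanishes on $\{1,\zeta,\dots,\zeta^{h-1}\}^n$. Its degree in each variable is below $h$, so all its coefficients are zero. ∎

**Parameters.** Set $m_h=h$. For $k=h-1,\dots,1$, in this order, set

$$
n_k=m_{k+1}h^{m_{k+1}},\qquad \lambda_k=\lambda(k,m_{k+1}),\qquad
\alpha_k=\min\Big\{\frac12,\frac{\lambda_k}{2h^2n_k}\Big\},\qquad
m_k=\Big\lceil\frac{bh^2n_k}{\alpha_k}\Big\rceil .
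$$

Let $m=m_1$ and $Z=\mathbb Z_M^m$, with unit vectors $e_1,\dots,e_m$. Let $\Omega=\mathbb Z_M\times H^m$. For $(\theta,\omega)\in\Omega$ and $z\in Z$, write $\theta_z=\theta+\langle z,\omega\rangle\in\mathbb Z_M$. For each $z$, the pair $(\theta_z,\omega)$ is uniform on $\Omega$, and $\theta_{z+e_j}=\theta_z+\omega_j$.

**The graph.** There is a *station* $(k,z)$ for each $0\le k\le h$ and $z\in Z$, and a final station $o$. For $k\ge1$ and $1\le j\le m$, a *gate* leads from $(k-1,z+e_j)$ to $(k,z)$. A further gate leads from each $(h,z)$ to $o$.

Each station is joined to its outgoing gates, if any, by a tree of new relay vertices. It is joined to its incoming gates, if any, by another such tree. The station is the root and the gates are the leaves. The root has one child, other inner vertices have one or two, and all leaves of all trees have the same depth.

Stations, gates and relays are all clients. The graph has maximum degree three. It splits into layers $0,\dots,\Lambda$, with edges only between consecutive layers. Layer $0$ consists of the stations $(0,z)$, and layer $\Lambda$ is $\{o\}$.

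**The trace.** Let $J_1=\{1,\dots,m\}$. For $k<h$, let $J_{k+1}$ be a uniformly random $m_{k+1}$-element subset of $J_k$, and put $J_{h+1}=\emptyset$. Independently, choose $z^*$ uniformly in $Z$. The gate from $(k-1,z+e_j)$ to $(k,z)$ is *open* exactly when $j\in J_k$. Of the gates into $o$, only the one from $(h,z^*)$ is open.

Set $\beta=1/(2\Lambda h)$, $F=\lfloor\beta T\rfloor$ and $D=\lfloor(T-\Lambda(F+1))/|\Omega|\rfloor$.

- The *first phase* has $D$ rounds labelled by each point of $\Omega$. Station $(0,z)$ is available exactly when $\theta_z\notin I$. All other clients are offline.
- Next come $\Lambda$ *transfer rounds*, each preceded by $F$ rounds with everyone offline. In the $r$th transfer round, the available clients are those of layers $r-1$ and $r$, except closed gates.
- Everyone is offline in any remaining rounds.

For large $T$, at most $T/h$ rounds lie outside the first phase.

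**Part (i).** For each $j\in J_h$, all gates along

$$
(0,z^*+he_j)\to(1,z^*+(h-1)e_j)\to\dots\to(h,z^*)\to o
$$

are open. The corresponding lineage misses a first-phase round exactly when $\theta_{z^*}+h\omega_j\in I$. Every residue class modulo $h$ has a fraction $q$ of its points in $I$. For a uniform label, conditionally on $\theta_{z^*}$, these $h$ events are therefore independent with probability $q$. Lemma 5, applied to the uniform distribution on the $h$ lineages, gives

$$
\mathrm{Opt}\le\Big(q^2+\frac{q(1-q)}h\Big)T+\frac Th\le xT .
$$

**Part (ii).** We fix the rule's seed, and average over it at the end.

*Step 1: what a station can hold.* The *progress* of a model with row $A$ is the restriction of $1-A$ to the first phase. At the end of that phase, every model at $(0,z)$ has progress $g_0(\theta_z)$, because the station had no available neighbours. All other models have progress zero. Weights sum to one, so aggregation acts linearly on progress. Every later progress vector is thus a function $y$ on $\Omega$, and the model's error is at least $D|\Omega|\,\|1-y\|^2$.

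Let $V_{k,z}$ be the span of the progress functions that station $(k,z)$ sends to the next layer. Then

$$
V_{0,z}=\mathbb R\,g_0(\theta_z),\qquad \dim V_{k,z}\le b,\qquad V_{k,z}\subset\sum_{j\in J_k}V_{k-1,z+e_j}.
$$

Every final model at $o$ has progress in $V_{h,z^*}$. The forecast does not reach from one transfer round to the next, so $V_{k,z}$ depends only on $J_1,\dots,J_k$.

By decomposing a basis of $V_{k,z}$, choose linear maps $\Gamma_{k,z,j}:V_{k,z}\to V_{k-1,z+e_j}$ with $\sum_{j\in J_k}\Gamma_{k,z,j}v=v$. Make this choice a function of $J_1,\dots,J_k$. Define the *mass* $\mu(v)$ as the mean of $v$ over $\Omega$ divided by $1-q$. The possible ways of dividing mass among directions form the subspace

$$
U_{k,z}=\big\{(\mu(\Gamma_{k,z,j}v))_{j\in J_k}:v\in V_{k,z}\big\}\subset\mathbb R^{J_k},\qquad\dim U_{k,z}\le b .
$$

*Step 2: stations rarely anticipate the surviving directions.* Let $1\le k<h$, and let $\Pi$ be the orthogonal projection onto $U_{k,z}$. Call $(k,z)$ *good* if $\sum_{j\in J_{k+1}}\Pi_{jj}\le\alpha_k$, and *bad* otherwise. Every $\phi\in U_{k,z}$ satisfies $\phi_j^2\le\Pi_{jj}\sum_l\phi_l^2$ by Cauchy–Schwarz. Since $\alpha_k\le1/2$, a good station has

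$$
\sum_{j\in J_{k+1}}\phi_j^2\le2\alpha_k\sum_{j\in J_k\setminus J_{k+1}}\phi_j^2\qquad\text{for all }\phi\in U_{k,z}. \tag{3}
$$

The trace of $\Pi$ is at most $b$, and $\Pi$ is determined before $J_{k+1}$ is drawn. By Markov's inequality, a given station is bad with probability at most $bm_{k+1}/(m_k\alpha_k)$.

For $1\le k\le h$, let

$$
C_k=\Big\{z^*+\sum_{j\in J_{k+1}}u_je_j:\ u_j\in H\Big\}.
$$

For $k<h$, this set has $h^{m_{k+1}}$ points. The translation $z^*$ is uniform and independent of the sets $J_l$, which determine the bad stations. The probability that $(k,z)$ is bad for some $z\in C_k$ is therefore at most $bn_k/(m_k\alpha_k)\le h^{-2}$. With probability at least $1-1/h$, this happens for no $k<h$. Fix such a trace. From now on, the only randomness is the uniform label in $\Omega$.

*Step 3: decompose the output.* Take any $y\in V_{h,z^*}$. Put $v_{h,z^*}=y$, put $v_{h,z}=0$ for $z\ne z^*$, and define

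$$
v_{k-1,z}=\sum_{j\in J_k}\Gamma_{k,z-e_j,j}\,v_{k,z-e_j}\in V_{k-1,z}.
$$

Then $\sum_zv_{k,z}=y$ for every $k$. Moreover, $v_{k,z}=0$ unless $z-z^*$ is a sum of $h-k$ unit vectors with indices in $J_{k+1}$. For $k\ge1$, this implies $z\in C_k$. Set

$$
Y_k=\sum_z\mu(v_{k,z})\,g_k(\theta_z).
$$

We have $Y_0=y$ and $Y_h=\mu(y)\,g_h(\theta_{z^*})$.

*Step 4: each level gains almost nothing over diffusion.* Fix $1\le k\le h$ and write $\phi_{z,j}=\mu(\Gamma_{k,z,j}v_{k,z})$. Since $\sum_j\phi_{z,j}=\mu(v_{k,z})$,

$$
Y_{k-1}-Y_k=\sum_{j\in J_k}R_j,\qquad
R_j=\sum_{z\in C_k}\phi_{z,j}\big(g_{k-1}(\theta_z+\omega_j)-g_k(\theta_z)\big).
$$

Let $R$ be the sum of the $R_j$ over $J_{k+1}$, and $R'$ their sum over $J_k\setminus J_{k+1}$.

Let $\mathcal F$ be generated by $\theta_{z^*}$ and $(\omega_j)_{j\in J_{k+1}}$. Each $\theta_z$ with $z\in C_k$ is $\mathcal F$-measurable, and hence so are $Y_k$ and $R$. Given $\mathcal F$, the terms of $R'$ are independent and have mean zero. It follows that

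$$
\|1-Y_{k-1}\|^2=\|1-Y_k-R\|^2+\|R'\|^2. \tag{4}
$$

We claim that $\|R\|\le\|R'\|/h$. For $k=h$ we have $R=0$. For $k<h$, Lemma 7 applies to each term of $R'$, with variables $\theta_{z^*}$, $(\omega_l)_{l\in J_{k+1}}$ and $\omega_j$. These terms are orthogonal, so

$$
\|R'\|^2\ge\lambda_k\sum_{z\in C_k}\ \sum_{j\in J_k\setminus J_{k+1}}\phi_{z,j}^2 .
$$

The function $R$ is a linear combination of $n_k$ functions bounded by one. Cauchy–Schwarz and (3) give

$$
\|R\|^2\le n_k\sum_{z\in C_k}\sum_{j\in J_{k+1}}\phi_{z,j}^2\le\frac{2n_k\alpha_k}{\lambda_k}\|R'\|^2\le\frac{\|R'\|^2}{h^2},
$$

which proves the claim. Combining it with (4) and Cauchy–Schwarz,

$$
\|1-Y_k\|\le\|1-Y_k-R\|+\frac{\|R'\|}h\le\sqrt{1+h^{-2}}\;\|1-Y_{k-1}\| . \tag{5}
$$

*Step 5: conclude.* Apply (5) for $k=1,\dots,h$, and then Lemma 6. For every $y\in V_{h,z^*}$,

$$
\|1-y\|^2\ge(1+h^{-2})^{-h}\|1-Y_h\|^2\ge(1-1/h)(q-h^{-1/2}).
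$$

This holds with probability at least $1-1/h$ over the trace, and $D|\Omega|\ge(1-1/h)T$. By (2),

$$
\mathbb E\,\mathrm{Err}\ge(1-1/h)^3(q-h^{-1/2})\,T\ge(\sqrt x-\varepsilon)T. \qquad∎
$$

**Proof of Corollary 3.** Proposition 1(i) gives the upper bound for every $T$. For each $\varepsilon$, a forecast of $o(T)$ rounds is eventually at most $\beta T$. Theorem 2 then gives the lower bound, since a supremum over traces is at least an average over them. ∎

### A.3 Proof of Theorem 4

The rule is deterministic and has no forecast, so we may build the trace while simulating it. Set

$$
s=2h\lceil x^{-1/(2h+2)}\rceil,\qquad p=h+1,\qquad Q=2(2h+1)(h+4),\qquad D=\Big\lfloor\frac{T}{2Qs^{h+2}}\Big\rfloor ,
$$

and take $T$ large enough that $D\ge2$.

**Precision.** For a non-negative vector $A$, let $\pi(A)=D/\|A\|_2^2$. Say that $A$ *covers* a finite set $\mathcal K$ of non-negative vectors if $A\ge\sum_{v\in\mathcal K}\nu_vv$ entrywise for some probability vector $\nu$. In that case $\|A\|_2^2\ge\sum_v\nu_v^2\|v\|_2^2$, and Cauchy–Schwarz gives

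$$
\pi(A)\le\sum_{v\in\mathcal K}\pi(v). \tag{6}
$$

**Moves.** In a *quiet round*, the centre is offline and every leaf is available unless stated otherwise. In an *exchange with leaf $X$*, only $X$ and the centre are available. We use three moves.

- $\mathrm{Add}(X,Y)$ is a pause of $sD$ quiet rounds, an exchange with $X$, and an exchange with $Y$.
- $\mathrm{Copy}(X,Y)$ is the same, except that $Y$ is offline during the pause.
- $\mathrm{New}(Y)$ is $\mathrm{Copy}(o,Y)$, followed by $D$ quiet rounds with $Y$ offline. These $D$ rounds form a *block*.

Let $P$ be the indicator vector of a move's pause, so that $\pi(P)=1/s$. After the pause, the centre's row is at least $P$. In a Copy, so is the row of $Y$. The rows after an Add or a Copy therefore satisfy

$$
A_X'\ge\nu A_X+(1-\nu)P,\qquad A_Y'\ge\nu_1A_X+\nu_2A_Y+\nu_3P, \tag{7}
$$

where both right-hand sides are convex combinations. In an Add, $\nu_2$ is the weight that $Y$ gives its own model. In a Copy, we can take $\nu_2=0$. The rows of all other leaves can only increase entrywise.

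**The trace.** Besides $o$, there is a leaf $O_0$. Each level $k=1,\dots,h$ has a leaf $O_k$ and its own leaves $B_0,\dots,B_p$. This makes $2+h(h+3)=(h+1)(h+2)$ leaves. The leaf $B_0$ holds the level's reference model. Exchanges are two-way, so reading a model lets the rule improve it. The buffers $B_1,\dots,B_p$ limit how often each copy of the reference is read.

We repeatedly perform $\mathrm{New}(O_0)$, which produces an *item of level $0$*. Whenever an item of level $k-1<h$ is produced in $O_{k-1}$, level $k$ processes it at once. For its first item, it performs $\mathrm{Copy}(O_{k-1},B_0)$, which counts as a *switch*. It treats every later item as follows.

1. If no *run* is open at this level, open one and refresh the buffers. To refresh them, let $n$ be the number of runs completed at this level since its last switch. For $i=1,\dots,p$ in order, perform $\mathrm{Copy}(B_{i-1},B_i)$ if $s^{p-i}$ divides $n$.
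2. Perform $\mathrm{Add}(B_p,O_{k-1})$.
3. If $\nu_2\ge1/2$ in that move, *switch*: perform $\mathrm{Copy}(O_{k-1},B_0)$ and abandon the run. Otherwise *keep*: perform $\mathrm{Copy}(O_{k-1},O_k)$ at the run's first keep, and $\mathrm{Add}(O_{k-1},O_k)$ at later ones.
4. After $s$ keeps, the run is complete, and $O_k$ holds an item of level $k$.

We stop as soon as level $h$ produces an item or some level $k$ makes its $s^{h-k+1}$th switch. Let $Y^*$ be $O_h$ in the first case, and that level's $B_0$ in the second. We perform $\mathrm{Copy}(Y^*,o)$ and fill the remaining time with quiet rounds.

**The trace fits in $T$ rounds.** Let $N_k$ count the items of level $k$ produced so far. Each run consumes at most $s$ items, and is complete, abandoned or still open. Hence $N_{k-1}\le s(N_k+s^{h-k+1}+1)$. Since $N_h\le1$, downward induction gives

$$
N_k\le(2(h-k)+1)\,s^{h-k+1}. \tag{8}
$$

So the procedure stops. At most $2(2h+1)s^{h+1}$ items are processed, each with at most $h+3$ moves. Counting the New moves and the final Copy, there are at most $Qs^{h+1}$ moves. Each lasts at most $sD+D+2\le2sD$ rounds, so the total is at most $T$. For $k\ge1$, (8) also shows that $n\le(2h-1)s^h<s^p$ in step 1.

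**The rule has large error.** We claim that every item of level $k$ has precision at most $K_k$, where

$$
K_0=1,\qquad K_k=16K_{k-1}+4(p+3).
$$

An item of level $0$ has missed a whole block, which proves the base case.

Consider level $k\ge1$. At a switch, the row copied from $O_{k-1}$ is at least half the item's row. By (6) and (7), $B_0$ then has precision at most $4K_{k-1}+1$.

Because $n<s^p$, each of $B_0,\dots,B_{p-1}$ is read at most $s$ times before it is rewritten. By (7), each copy taken from such a leaf covers the set consisting of that leaf's row when last written and at most $s$ pause vectors. Each buffer thus adds at most one to the precision bound. After the refresh that opens a run, $B_p$ has precision at most $4K_{k-1}+1+p$.

For a complete run, let $\mathcal K$ consist of this row of $B_p$ and the $2s$ pause vectors of steps 2 and 3. The row of $B_p$ covers $\mathcal K$ throughout the run. At each keep, $\nu_1+\nu_3>1/2$ in step 2, so twice the resulting row of $O_{k-1}$ covers $\mathcal K$. By (7) and induction over the keeps, twice the row of $O_k$ covers $\mathcal K$ as well. By (6), its precision is at most

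$$
4\big(4K_{k-1}+1+p+2\big)=K_k .
$$

This proves the claim. In either stopping case, $Y^*$ has precision at most $K_h\le(h+2)16^h$. The final Copy adds at most one to this bound. Therefore

$$
\mathrm{Err}\ge\frac D{K_h+1}\ge\frac{T}{4Q(K_h+1)s^{h+2}}. \tag{9}
$$

**Hindsight has small error.** Say that a leaf *reaches* a block if some lineage ending at that leaf misses the block and no other quiet round. Before the final Copy, $o$ is available in every quiet round. So after $\mathrm{New}(O_0)$, the leaf $O_0$ reaches the new block. After $\mathrm{Add}(X,Y)$ or $\mathrm{Copy}(X,Y)$, the leaf $Y$ reaches every block that $X$ reached. Only the target of a Copy or a New can cease to reach a block.

Assign to each item of level $0$ its own block. Assign to each higher item the blocks of the $s$ items kept in its run. An item of level $k$ then reaches its $s^k$ assigned blocks, and different items of the same level have disjoint assignments.

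All buffers are rewritten in the first run after a switch, so during a run $B_p$ reaches every block that $B_0$ reaches. A switch therefore preserves the blocks reached by $B_0$ and adds those assigned to the current item. After $s^{h-k+1}$ switches at level $k$, the leaf $B_0$ reaches at least $s^h$ blocks.

In either stopping case, $Y^*$ reaches $s^h$ distinct blocks, and so does $o$ at time $T$. Take the uniform distribution on $s^h$ corresponding lineages. It misses each round of these blocks with probability $s^{-h}$ and misses no other quiet round. There are at most $2Qs^{h+1}$ exchange rounds. By Lemma 5, for large $T$,

$$
\mathrm{Opt}\le\frac D{s^h}+2Qs^{h+1}\le\frac T{s^{2h+2}}\le xT .
$$

Finally, $s\le4h\,x^{-1/(2h+2)}$. Substituting this into (9) proves the theorem, with $c_h^{-1}=4Q(K_h+1)(4h)^{h+2}$. ∎
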